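# Beyond the Cube-Root Rate for Almost Every Population: Quantile-Optimal Linear Treatment Regimes with Several Continuous Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

The model-free estimator of a quantile-optimal linear treatment regime converges at the cube-root rate, and known faster methods require more smoothness or more structure. We show that for almost every population neither is needed. We consider a randomized trial with $p\ge2$ bounded continuous covariates. The conditional densities are positive and Hölder continuous of order $s$ in one covariate. "Almost every" means for every such baseline population and Lebesgue-almost every added linear treatment–covariate interaction under which the optimal regime is interior to the class.

If $s>1/p$, then for almost every population the optimal regime is unique and has nonsingular curvature. A smoothed estimator is asymptotically normal at the rate $n^{-1/2+1/(4s+2p)}$, up to a logarithmic factor. This is faster than the cube-root rate even for nondifferentiable models, and the exponent improves with $p$. No estimator attains a better exponent for all baselines. For every $s<1/p$, the curvature can fail to exist for a set of interactions of positive measure. With a larger threshold for $s$, still below one, the upper bounds extend to discrete covariates and to two-stage regimes with a unique optimum.

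**Keywords:** dynamic treatment regime; generic rate of convergence; nonstandard asymptotics; quantile criterion; Radon transform

## 1 Introduction

A treatment regime uses a subject's characteristics to choose a treatment. Regimes based on the sign of a linear score are attractive because they are easy to interpret. Policy search selects the score with the best estimated performance and needs no outcome regression model (Zhang et al., 2012; Kitagawa and Tetenov, 2018). Wang, Zhou, Song and Sherwood (2018) developed this approach for a quantile of the outcome. They proved that the estimated coefficients converge at the rate $n^{-1/3}$ to a non-normal limit of the type found by Kim and Pollard (1990). Their theory assumes a differentiable covariate density and treatment contrast, a unique optimum, and a positive definite curvature matrix.

Existing work suggests that the slow rate is the price of these weak assumptions. Cattaneo et al. (2020) obtain valid inference at that rate. Smoothing the criterion gives the rate $n^{-s/(2s+1)}$ when $s$ derivatives are available; see Horowitz (1992) for binary response, Wu and Wang (2021) for mean-optimal regimes, and Feng et al. (2022) for individualized thresholds. Horowitz (1993) and Chen and Gao (2026) show that this rate is minimax for binary response and for integrals over hypersurfaces, respectively, whatever the dimension. It equals $n^{-1/3}$ at $s=1$. Root-$n$ estimation is possible under further structure, such as the single-index and design conditions of Liu et al. (2026).

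The worst cases in these bounds are special, because their roughness is aligned with the decision boundary. This paper asks which rate is attainable when such alignment is left to chance. We fix an arbitrary baseline population and add a linear treatment–covariate interaction $c^TX$ on the log-odds scale. We then allow a Lebesgue-null set of exceptional vectors $c$.

Suppose that there are $p\ge2$ bounded covariates, all continuous. Suppose also that the conditional densities are positive and Hölder continuous of order $s$ in one of them. Among the vectors $c$ for which the optimum is interior, we prove the following.

1. If $s>1/p$, uniqueness and positive definite curvature hold for almost every $c$.
2. For almost every such $c$, a smoothed estimator is asymptotically normal and Wald intervals are valid. Up to a logarithm, its error is of order
$$r_n=n^{-\frac12+\frac1{4s+2p}},$$
and its regret is of order $r_n^2$. For $s=1$ the error exponent is $3/8$ with two covariates, $5/12$ with four and $11/24$ with ten.
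3. No estimator attains a rate $o(r_n)$ for all baselines and almost every $c$.
4. For every $s<1/p$, statement 1 is false.

The linear class need not contain the best unrestricted regime. We also treat discrete covariates and two-stage regimes, with the restrictions stated in Sections 3 and 4.

The argument starts from the classical fact that integration over hyperplanes gains $(p-1)/2$ derivatives in mean square (Natterer, 1986). Related smoothing appears in projection pursuit (Donoho and Johnstone, 1989), and as a source of ill-posedness in random coefficient models (Gautier and Kitamura, 2013). This fact concerns almost every hyperplane. The optimal hyperplane is selected by the population, however, and maximization can be attracted to the exceptional ones. The threshold $1/p$ determines whether this can happen.

Several other ideas are borrowed. The smoothing device is Horowitz's, and our meaning of "almost every" follows prevalence (Hunt et al., 1992). Generic uniqueness of optimizers is studied by Cox (2020). We adapt a covering argument of Marcus and Mizel (1973), and our counterexample is in the spirit of Ponomarev (1971). The lower bound for a single population follows the approach of Antos et al. (2000).

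Section 2 defines the problem. Section 3 gives the estimator and its limit theory, and Section 4 treats dynamic regimes. Section 5 shows that the rate and the threshold are sharp, and Section 6 discusses limitations. All proofs are in the Appendix.

## 2 Quantile-optimal treatment regime

Let $A\in\{0,1\}$ be the treatment, $Y^*(0)$ and $Y^*(1)$ the potential outcomes, and $Y=Y^*(A)$ the observed outcome. Treatment is assigned by a fair coin, independently of the covariates and potential outcomes. Write the covariates as $X=(Z,W^T)^T$, where $Z$ is scalar and $W\in\mathbb R^l$ has first component one. As in Horowitz (1992), we fix the coefficient of $Z$ and consider
$$d_\beta(X)=I(Z+\beta^TW>0),\qquad \beta\in\mathbb B,$$
where $\mathbb B\subset\mathbb R^l$ is a compact box with nonempty interior.

Fix $\tau\in(0,1)$ and let $Q(\beta)$ be the $\tau$th quantile of $Y^*(d_\beta)$. Let $m_0=\max_{\mathbb B}Q$, and let $\beta_0$ be a maximizer. The regret of $\beta$ is $m_0-Q(\beta)$. Put $S_a(y\mid x)=P\{Y^*(a)>y\mid X=x\}$ and
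$$q(x,m)=S_1(m\mid x)-S_0(m\mid x),\qquad M(\beta,m)=P\{Y^*(d_\beta)>m\}-(1-\tau),\qquad U=\nabla_\beta M .$$
As Wang et al. (2018) observed, the maximizers of $Q$ are those of $M(\cdot,m_0)$. We call a population **regular** if $\beta_0$ is unique and interior, and $U(\cdot,m_0)$ is differentiable at $\beta_0$ with derivative $-V$, where $V$ is positive definite.

Given a baseline population $P$ and $c\in\mathbb R^{l+1}$, define $P_c$ by keeping the law of $X$ and $S_0$, and setting
$$\operatorname{logit}S_1^c(y\mid x)=\operatorname{logit}S_1(y\mid x)+c^Tx. \tag{1}$$
This imposes no model, since $S_1$ is arbitrary, and our estimator does not use (1). Let $\mathcal I(P)$ be the open set of $c$ for which all maximizers under $P_c$ are interior to $\mathbb B$. A statement valid for every baseline and almost every $c$ holds almost surely under any prior that gives $c$ a conditional density given the baseline.

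A simple example shows why a second covariate matters. Let $W=(1,\tilde W)^T$, let $Z$ and $\tilde W$ be independent uniform variables with $\tilde W\in[0,1]$, and let $q(x,m)=g(z)$ for a continuous function $g$. For $\beta=(t,b)$, the derivative of $M$ in $t$ is proportional to $\int_0^1g(-t-bw)\,dw$. When $b=0$, this is as rough as $g$. For every $b\ne0$, it is differentiable.

## 3 Estimation and large sample theory

### 3.1 Estimating the quantile-optimal treatment regime

Let $P_n$ denote the average over $n$ independent observations. Put $\Delta(\beta)=I\{A=d_\beta(X)\}$, $g_m(y)=I(y>m)-(1-\tau)$, and
$$M_n(\beta,m)=2P_n\Delta(\beta)g_m(Y),\qquad \hat Q(\beta)=\inf\{m:M_n(\beta,m)\le0\}.$$
Thus $\hat Q(\beta)$ is the sample quantile among subjects whose treatment agrees with $d_\beta$. The estimator of Wang et al. (2018) is a maximizer $\hat\beta$ of $\hat Q$ over $\mathbb B$. Write $\hat m=\hat Q(\hat\beta)$.

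Let $s^*=s+(p-1)/2$, with $s$ and $p$ as in Section 3.3, and fix an integer $N>s^*$. Let $K$ be an even $C^\infty$ kernel supported in $[-1,1]$, with $\int K=1$ and $\int u^kK(u)\,du=0$ for $1\le k<N$. Put $K_h=h^{-1}K(\cdot/h)$, $\mathbb K(u)=\int_{-\infty}^uK$, and $\psi_m=2(2A-1)g_m(Y)$. Define
$$\tilde\beta\in\operatorname{argmax}\Big\{P_n\,\psi_{\hat m}\,\mathbb K\Big(\frac{Z+\beta^TW}{h}\Big):\ \beta\in\mathbb B,\ |\beta-\hat\beta|\le n^{-1/3}\log n\Big\}. \tag{2}$$
Let $-\hat V$ be the Hessian of this criterion at $\tilde\beta$, and let
$$\hat\Sigma=hP_n\,\psi_{\hat m}^2WW^TK_h^2(Z+\tilde\beta^TW).$$

### 3.2 Formulation as a Radon transform

For a function $\phi(z,w)$, define
$$\mathcal R\phi(\beta)=E\,\phi(-\beta^TW,W).$$
This integrates $\phi$ over the boundary of $d_\beta$. If $f(z\mid w)$ is the conditional density of $Z$, then $U=\mathcal R(wfq)$. For fixed $m$, the gradient of the criterion in (2) has mean $\mathcal R\{K_h*(wfq)\}$, where $*$ denotes convolution in $z$. The smoothing bias is therefore a boundary integral of a pointwise bias.

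Let $\mathcal C^s$ be the space of functions with $k=\lceil s\rceil-1$ bounded derivatives, the last of which is Hölder continuous of order $s-k$. In particular, $\mathcal C^1$ consists of bounded Lipschitz functions. The next lemma is the form of Radon smoothing that we need.

**Lemma 1.** *Assume (C1) of Section 3.3. Let $\phi$ be measurable and vanish for $z$ outside a fixed compact interval, with $\sup_w\|\phi(\cdot,w)\|_{\mathcal C^s}\le1$. Let $L$ be bounded and compactly supported, with $\int u^kL(u)\,du=0$ for $0\le k<N$. Then, for $0<h\le1$,*
$$\|\mathcal R(L_h*\phi)\|_\infty\le Ch^s,\qquad \|\mathcal R(L_h*\phi)\|_{L^2(\mathbb B)}\le Ch^{s^*}.$$

### 3.3 Asymptotic properties

We use three conditions. If $P$ satisfies them, so does every $P_c$.

**(C1)** $X$ is bounded and $E(WW^T)$ is nonsingular. For some $2\le p\le l$, the vector $W$ consists of the constant, a block $\tilde W\in\mathbb R^{p-1}$, and $l-p$ covariates with finitely many values. Given the latter, $\tilde W$ has a bounded density.

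**(C2)** There is a compact interval $J$ whose interior contains all cutoffs $-\beta^Tw$, for $\beta\in\mathbb B$ and $w$ in the support of $W$. On $J$, the conditional density $f(z\mid w)$ exists and is bounded away from zero. Given $X=x$, each $Y^*(a)$ has a density $f_a(y\mid x)$ on an open interval $\mathcal Y$. This density is continuous in $y$. For $y$ in compact subsets of $\mathcal Y$, it is bounded away from zero and infinity uniformly in $x$.

**(C3)** For some $s>0$, the functions $z\mapsto f(z\mid w)$, $S_a(y\mid z,w)$ and $f_a(y\mid z,w)$ are bounded in $\mathcal C^s(J)$, uniformly in $w$ and in $y$ on compact subsets of $\mathcal Y$.

No continuity in $w$ is required. Define
$$s_0=1-\frac{p-1}{l}.$$
We always have $1/p\le s_0<1$, and $s_0=1/p$ when there are no discrete covariates.

Let $\chi(z)$ be a smooth function supported inside $J$ and equal to one on a neighborhood of all cutoffs. For $\theta=(m,c)$, let $q^c$ be the contrast under $P_c$ and put
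$$\phi_\theta=\chi\,ww^Tf\,q^c(\cdot,m),\qquad B_h(\beta,\theta)=\mathcal R(K_h*\phi_\theta-\phi_\theta)(\beta).$$
The first column of $\mathcal R\phi_\theta$ is $U(\cdot,m)$ under $P_c$.

**Lemma 2.** *Assume (C1)–(C3) with $s>s_0$. There are $\nu>l$ and a null set $\mathcal N\subset\mathbb B$ such that the following hold for every compact box $\Theta\subset\mathcal Y\times\mathbb R^{l+1}$.*

*(1) The functions $\mathcal R\phi_\theta$, $\theta\in\Theta$, have weak gradients dominated by one function $\Omega\in L^\nu(\mathbb B)$. Also, $\|\sup_\Theta|B_h|\|_{L^2(\mathbb B)}\le Ch^{s^*}$.*

*(2) If $\beta\notin\mathcal N$ and $\theta\in\Theta$, then $\mathcal R\phi_\theta$ is differentiable at $\beta$, and $B_h(\beta,\theta)=o\{h^{s^*}\log(1/h)\}$ as $h\to0$.*

The first theorem shows that the optimal regime avoids $\mathcal N$.

**Theorem 1.** *Assume (C1)–(C3) with $s>s_0$. For almost every $c\in\mathcal I(P)$, the population $P_c$ is regular and $\beta_0\notin\mathcal N$.*

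For the limit distribution, let $\sigma^2(x)=E(\psi_{m_0}^2\mid X=x)$, let $f^*$ be the density of $Y^*(d_{\beta_0})$ at $m_0$, and put
$$\Sigma=\Big(\int K^2\Big)\,\mathcal R(ww^Tf\sigma^2)(\beta_0).$$
This matrix is positive definite, because $\sigma^2\ge4\min(\tau,1-\tau)^2$.

**Theorem 2.** *Assume (C1)–(C3) with $s>s_0$.*

*(1) At every regular population, $\hat\beta-\beta_0=O_p(n^{-1/3})$. Hence $\tilde\beta-\beta_0=O_p(n^{-1/3}\log n)$.*

*(2) Suppose that*
$$nh^3/\log^3n\to\infty,\qquad nh^{2s+p}\log^2n=O(1). \tag{3}$$
*For almost every $c\in\mathcal I(P)$, under $P_c$, the estimators $\hat V$ and $\hat\Sigma$ are consistent and*
$$\sqrt{nh}\,(\tilde\beta-\beta_0)\to_d T\sim N(0,V^{-1}\Sigma V^{-1}),\qquad nh\{m_0-Q(\tilde\beta)\}\to_d\frac{T^TVT}{2f^*}.$$

*(3) Let $h=n^{-1/(2s+p)}$, and draw $c$ from any density on $\mathcal I(P)$. Then $\tilde\beta-\beta_0=O_p(r_n)$ under the joint law of $c$ and the data.*

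Since $s>s_0$ implies $2s+p>3$, the bandwidth $h=(n\log^2n)^{-1/(2s+p)}$ satisfies (3). It gives valid Wald intervals of length of order $r_n(\log n)^{1/(2s+p)}$.

**Remark 1.** For $p\ge4$, the bandwidth $h=n^{-1/p}$ satisfies (3) for every $s>s_0$. With a kernel of order $N>(p+1)/2$, it gives normal inference at the rate $n^{-(p-1)/(2p)}$ without knowledge of $s$. To see this, apply the theorem with $\min(s,1)$.

**Remark 2.** Theorems 1 and 2 also hold for the mean criterion, if $\mathcal Y$ is bounded and the bound on $S_a$ in (C3) is uniform in $y$. In the proofs, take $g_m(y)=y-m$ and $f^*=1$. Replace $q$ and the weight $S_1^c(1-S_1^c)$ by their integrals over $y$.

## 4 Quantile-optimal dynamic treatment regimes

Consider a two-stage trial in which $A_1$ and $A_2$ are assigned by fair coins. The stage-$k$ rule is $I(Z_k+\beta_k^TW^{(k)}>0)$, where $Z_k$ and $W^{(k)}$ are observed before $A_k$. The vector $W^{(2)}$ may contain $A_1$, components of $W^{(1)}$ and intermediate measurements, but not $Z_1$. The parameter $\xi=(\beta_1,\beta_2)$ ranges over a compact box. Write $D=(W^{(1)},W^{(2)},A_1,A_2)$.

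**(C\*)** Each $(Z_k,W^{(k)})$ satisfies (C1), with dimensions $l_k$ and $p_k$. Given $D$, the pair $(Z_1,Z_2)$ has a bounded density. This density is bounded away from zero on $J^2$, where the interior of $J$ contains all cutoffs. Given $(Z_1,Z_2,D)$, the outcome has a density as in (C2). Both densities and the conditional survival function of $Y$ are bounded in $\mathcal C^s(J)$ as functions of each $z_k$. These bounds are uniform in the other arguments, with $y$ in compact sets.

Put $l=l_1+l_2$ and $p=\min(p_1,p_2)$, and define $s_0$ and $s^*$ as before. To define $P_c$, add to the conditional log odds of $\{Y>y\}$ a polynomial of degree at most two in the covariates, one for each treatment sequence. The vector $c$ lists the coefficients of these polynomials.

Let $\ell_k=(2A_k-1)(Z_k+\beta_k^TW^{(k)})$. Define $\hat\xi$ and $\hat m$ as in Section 3.1, using
$$M_n(\xi,m)=4P_nI(\ell_1>0,\ell_2>0)g_m(Y).$$
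Define $\tilde\xi$ as in (2), with the criterion $4P_n\mathbb K(\ell_1/h)\mathbb K(\ell_2/h)g_{\hat m}(Y)$.

**Theorem 3.** *Assume (C\*) with $s>s_0$, and let $h$ satisfy (3). For almost every $c$ at which the optimal parameter $\xi_0$ is unique and interior, $P_c$ is regular and*
$$\sqrt{nh}\,(\tilde\xi-\xi_0)\to_dN(0,V^{-1}\Sigma V^{-1}).$$
*Here $\Sigma$ is the positive definite block diagonal matrix given in (11).*

## 5 Sharpness of the results

The first result shows that the exponent in Theorem 2 cannot be improved, even near a given baseline and even if $c$ is known.

**Theorem 4.** *Assume (C1)–(C3) with $s>s_0$. Suppose that, for some value of the discrete covariates, the density of $\tilde W$ is bounded away from zero on a cube. Let $T_n$ be any estimators with values in $\mathbb B$, possibly depending on $c$. Let $\epsilon_n\to0$ and $\eta>0$.*

*There is a function $u(z,\tilde w)$ with $\mathcal C^s$ norm at most $\eta$ that has the following property. If $P'$ is obtained from $P$ by adding $u$ to $\operatorname{logit}S_1$, then*
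$$\limsup_{n\to\infty}P'_c\big(|T_n-\beta_0|>\epsilon_nr_n\big)=1\quad\text{for almost every }c\in\mathcal I(P').$$

For small $\eta$, the set $\mathcal I(P')$ contains any given compact subset of $\mathcal I(P)$. At a regular population, regret is bounded below by a multiple of $|\beta-\beta_0|^2$. The regret exponent is therefore sharp as well.

The second result shows that, below the threshold, the optimum can be trapped in a null set.

**Theorem 5.** *Let $l=p\ge2$ and $0<s<1/p$. There are a box $\mathbb B$, a population satisfying (C1)–(C3), an open ball $\mathcal O\subset\mathcal I(P)$, and a compact null set $\mathcal K\subset\mathbb B$ with the following properties. For every $c\in\mathcal O$, all optimal regimes lie in $\mathcal K$. For almost every $c\in\mathcal O$, the population $P_c$ is not regular.*

## 6 Conclusions and discussions

Under our conditions, the cube-root rate is not the typical cost of estimating a linear regime without an outcome model. For almost every population, each continuous covariate after the first is worth half a derivative. In the static problem, uniqueness and curvature then need not be assumed.

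The results have limits. They are pointwise in the population and hold for fixed dimension. They use higher-order kernels, whose finite-sample behavior we have not studied. The exceptional set can contain populations of practical interest, such as those in which the contrast is a rough function of a single score. In particular, the theorems do not say that adding irrelevant covariates helps. At a regular exceptional population, Theorem 2(1) still applies.

We have not determined the best rate for $s\le s_0$, or whether $s_0$ is sharp with discrete covariates or two stages. Observational studies, where the propensity score must be estimated, also remain open.

## Appendix: Technical Proofs

The letters $C$ and $\kappa$ denote positive constants that may change from line to line. For a set $E$, we write $|E|$ for its Lebesgue outer measure.

### Proof of Lemma 1

The uniform bound follows from Taylor's formula and the vanishing moments of $L$.

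For the second bound, condition on the discrete covariates. They only translate the intercept, so we may assume $l=p$. Write $\beta=(t,b)$, and let $g(z,\tilde w)$ be $\phi$ times the density of $\tilde W$. Then
$$\int e^{i\lambda t}\,\mathcal R(L_h*\phi)(t,b)\,dt=\hat L(h\lambda)\,\hat g(\lambda,\lambda b).$$
Plancherel's identity and the substitution $\omega=\lambda b$ give
$$\iint|\mathcal R(L_h*\phi)|^2\,dt\,db=\frac1{2\pi}\iint|\hat L(h\lambda)|^2\,|\lambda|^{1-p}\,|\hat g(\lambda,\omega)|^2\,d\omega\,d\lambda. \tag{4}$$

For $\Lambda\ge1$, the $\lceil s\rceil$th difference of $g$ in $z$ with step $1/\Lambda$ has $L^2$ norm at most $C\Lambda^{-s}$. Since $|e^{i\lambda/\Lambda}-1|\ge\kappa$ for $\Lambda\le|\lambda|\le2\Lambda$, it follows that
$$\int_{\Lambda\le|\lambda|\le2\Lambda}\int|\hat g|^2\,d\omega\,d\lambda\le C\Lambda^{-2s}.$$
The same bound holds for $\Lambda<1$ because $\|g\|_2\le C$. Also, $|\hat L(u)|\le C\min(1,|u|)^N$. Summing over $\Lambda=2^j$, $j\in\mathbb Z$, bounds (4) by
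$$C\sum_\Lambda\min(1,h\Lambda)^{2N}\Lambda^{-2s^*}\le Ch^{2s^*}.\qquad\square$$

### Proof of Lemma 2

It suffices to treat one box $\Theta$ and take a countable union of null sets. Let $L(u)=\{uK(u)\}'$. Both $L$ and $L'$ satisfy the moment condition of Lemma 1, and $-t\,\partial_tK_t=L_t$. Hence
$$B_h(\cdot,\theta)=-\int_0^h\mathcal R(L_t*\phi_\theta)\,\frac{dt}t, \tag{5}$$
with uniform convergence. Put
$$a_t=\sup_\Theta|\mathcal R(L_t*\phi_\theta)|,\qquad b_t=\sup_\Theta|\nabla_\beta\mathcal R(L_t*\phi_\theta)|.$$
Note that $\partial_{\beta_i}\mathcal R(L_t*\phi)=-t^{-1}\mathcal R\{(L')_t*(w_i\phi)\}$.

By (C3), the derivatives $\partial_\theta^\alpha\phi_\theta$ with $\alpha\in\{0,1\}^{l+2}$ are bounded in $\mathcal C^s$. The fundamental theorem of calculus, applied in each coordinate of $\theta$, gives
$$\sup_\Theta|F|\le C\sum_\alpha\int_\Theta|\partial_\theta^\alpha F|\,d\theta.$$
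Lemma 1 and Minkowski's inequality therefore yield
$$\|a_t\|_2\le Ct^{s^*},\qquad\|b_t\|_2\le Ct^{s^*-1},\qquad\|b_t\|_\infty\le Ct^{s-1}.$$
For $\nu\ge2$, the last two bounds give $\|b_t\|_\nu\le Ct^{s-1+(p-1)/\nu}$. Because $s>s_0$, we can choose $\nu>l$ with a positive exponent.

It follows that $\Omega_h=\int_0^hb_t\,dt/t$ belongs to $L^\nu$ and decreases to zero almost everywhere as $h\downarrow0$. By (5), it dominates the weak gradient of $B_h(\cdot,\theta)$. The function $\mathcal R(K_1*\phi_\theta)$ has a uniformly bounded gradient. Thus (1) holds with $\Omega=C+\Omega_1$; its second assertion follows from (5) and the bound on $\|a_t\|_2$.

Morrey's inequality (Evans and Gariepy, 2015, Section 4.5) states that, for $\nu>l$, a cube $B$, and a continuous $F\in W^{1,\nu}(B)$,
$$\operatorname{osc}_BF\le C|B|^{1/l-1/\nu}\,\|\nabla F\|_{L^\nu(B)}. \tag{6}$$
Almost every interior $\beta$ is a Lebesgue point of every $\Omega_{1/k}^\nu$ and satisfies $\Omega_{1/k}(\beta)\to0$. At such a point, (6) gives, for all $\theta$,
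$$\limsup_{\beta'\to\beta}\frac{|B_{1/k}(\beta',\theta)-B_{1/k}(\beta,\theta)|}{|\beta'-\beta|}\le C\,\Omega_{1/k}(\beta).$$
The gradients at $\beta$ of the smooth functions $\mathcal R(K_{1/k}*\phi_\theta)$ therefore form a Cauchy sequence. Their limit is the derivative of $\mathcal R\phi_\theta$.

Finally, $\int_0^{1/2}\{a_t/(t^{s^*}\log t)\}^2\,dt/t$ is integrable over $\mathbb B$, so it is finite almost everywhere. Where it is finite, the Cauchy–Schwarz inequality in (5) gives $B_h=o\{h^{s^*}\log(1/h)\}$. $\square$

### Proof of Theorem 1

Write $\varpi(x)=S_1^c(m\mid x)\{1-S_1^c(m\mid x)\}>0$, so that $\nabla_cS_1^c=\varpi x$.

*Step 1: uniqueness.* We have
$$\nabla_cQ(\beta;c)=\frac{E(d_\beta\varpi X)}{-\partial_mM},$$
evaluated at $m=Q(\beta;c)$. This is locally bounded in $c$, uniformly in $\beta$. Hence $m_0(c)$ is locally Lipschitz and differentiable almost everywhere.

At a point of differentiability, all maximizers have the same gradient in $c$. Two maximizers $\beta\ne\beta'$ would therefore satisfy $E(d_\beta\varpi X)=\lambda E(d_{\beta'}\varpi X)$ for some $\lambda>0$. By (C1) and (C2), their rules differ with positive probability. Taking the inner product with $(1,\beta)$ gives
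$$E\{\varpi(Z+\beta^TW)_+\}=\lambda E\{\varpi d_{\beta'}\,(Z+\beta^TW)\}<\lambda E\{\varpi(Z+\beta^TW)_+\}.$$
Thus $\lambda>1$. Exchanging $\beta$ and $\beta'$ gives $\lambda<1$, a contradiction.

*Step 2: solving for $c$.* An interior optimum is a zero of $\Gamma(\beta,m,c)=(U,M)$. The functions $\Gamma$, $\partial_m\Gamma$ and $\partial_c\Gamma$ are jointly continuous. For $v=(v_0,v_1)\in\mathbb R\times\mathbb R^l$,
$$(\partial_cU)v=\mathcal R(ww^Tf\varpi)(\beta)\,(v_1-v_0\beta).$$
The matrix on the right is positive definite, so this vanishes only if $v=v_0(1,\beta)$. In that case
$$(\partial_cM)v=v_0E\{\varpi(Z+\beta^TW)_+\}.$$
Hence $\partial_c\Gamma$ is nonsingular.

By the implicit function theorem with continuous parameters, the zeros of $\Gamma$ are covered by countably many graphs $c=\mathsf c(\beta,m)$. Each $\mathsf c$ is continuous on a small open box $O\times O'$. Writing $c'=\mathsf c(\beta',m')$, we have there
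$$|\mathsf c(\beta,m)-c'|\le C|\Gamma(\beta,m,c')-\Gamma(\beta',m',c')|. \tag{7}$$

Suppose that, at a point of the graph, $U$ is differentiable in $\beta$. Then $\Gamma$ is jointly differentiable there. By (7), so is $\mathsf c$, with derivative $-(\partial_c\Gamma)^{-1}\partial_{(\beta,m)}\Gamma$. Since $\nabla_\beta M=0$ on the graph,
$$|\det D\mathsf c|=\frac{|\det\partial_\beta U|\,|\partial_mM|}{|\det\partial_c\Gamma|}. \tag{8}$$
This step uses only $s>0$.

*Step 3: small sets of regimes are rarely optimal.* We claim that
$$|\mathsf c(E\times O')|\le C|E|^{1-l/\nu}\qquad\text{for all }E\subset O. \tag{9}$$
Cover $E$ by nonoverlapping cubes $B_i\subset O$ of total volume at most $|E|+\epsilon$. We may assume $\Omega\ge1$.

By (7), $\mathsf c$ is Lipschitz in $m$. By (6), (7) and Lemma 2, the set $\mathsf c(B_i\times O')$ lies within distance
$$\omega_i=C|B_i|^{1/l-1/\nu}\|\Omega\|_{L^\nu(B_i)}$$
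of a curve of bounded length in $\mathbb R^{l+1}$. Its volume is thus at most $C\omega_i^l$. Hölder's inequality gives
$$\sum_i\omega_i^l\le C\Big(\sum_i|B_i|\Big)^{1-l/\nu}\|\Omega\|_\nu^l,$$
which proves (9). Taking $E=\mathcal N\cap O$ shows that $\beta_0\notin\mathcal N$ for almost every $c\in\mathcal I(P)$.

*Step 4: curvature.* We use the following inequality of Varberg (1966). If a map $F$ from an open subset of $\mathbb R^k$ to $\mathbb R^k$ is differentiable at each point of a measurable set $E$, then
$$|F(E)|\le\int_E|\det DF|. \tag{10}$$
Apply it to $\mathsf c$ on the set where $\beta\notin\mathcal N$ and $\partial_\beta U$ is singular. By (8), the image is null. Hence $V$ exists and is nonsingular for almost every $c\in\mathcal I(P)$. As the negative Hessian at an interior maximum, it is positive definite. $\square$

### Proof of Theorem 2

Each function class below is a fixed envelope $F$ times a uniformly bounded class of VC type. The VC constants do not depend on $h$, since $K$ and $K'$ have bounded variation (Nolan and Pollard, 1987, Lemma 22). For such a class,
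$$E\sup|P_n-P|\le Cn^{-1/2}(PF^2)^{1/2}$$
(van der Vaart and Wellner, 1996, Theorem 2.14.1). We call this the maximal inequality.

*Part (1).* We have $\sup|M_n-M|=O_p(n^{-1/2})$, and $\partial_mM\le-\kappa$ on compact sets. Hence $\sup|\hat Q-Q|=O_p(n^{-1/2})$. It follows that $\hat m-m_0=O_p(n^{-1/2})$ and that $\hat\beta$ is consistent.

The outcomes have no ties, so $M_n(\hat\beta,\hat m)\ge-2/n$. Also $M_n(\beta_0,\hat m)\le0$. With $\delta=\beta-\beta_0$, regularity and the boundedness of $\partial_mU$ give, near $(\beta_0,m_0)$,
$$M(\beta,m)-M(\beta_0,m)\le-\kappa|\delta|^2+C|\delta||m-m_0|.$$
The functions $\{\Delta(\beta)-\Delta(\beta_0)\}g_m$ with $|\delta|\le R$ have an envelope with $PF^2=O(R)$. By Lemma 4.1 of Kim and Pollard (1990), for each $\epsilon>0$ their centered averages are bounded, uniformly near $(\beta_0,m_0)$, by
$$\epsilon(|\delta|^2+|m-m_0|^2)+O_p(n^{-2/3}).$$
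Combining these bounds at $(\hat\beta,\hat m)$ gives $\hat\beta-\beta_0=O_p(n^{-1/3})$.

*Part (2).* Fix $c$ as in Theorem 1. The gradient and Hessian of the smoothed criterion are
$$U_n(\beta,m)=P_n\psi_mWK_h(Z+\beta^TW),\qquad H_n(\beta,m)=P_n\psi_mWW^T(K_h)'(Z+\beta^TW).$$
Denote their means by $\bar U$ and $\bar H$. With $e_1$ the intercept direction and $\theta_0=(m_0,c)$, for small $h$ we have
$$\bar U(\beta,m_0)=\int K_h(v)\,U(\beta-ve_1,m_0)\,dv,\qquad \bar H(\beta,m_0)=\int(K_h)'(v)\,\mathcal R\phi_{\theta_0}(\beta-ve_1)\,dv.$$

The function $\mathcal R\phi_{\theta_0}$ is differentiable at $\beta_0$, while $\int(K_h)'=0$ and $\int v(K_h)'(v)\,dv=-1$. Thus $\bar H(\beta,m_0)$ converges to a constant matrix, uniformly over $|\beta-\beta_0|\le h$. This matrix is $-V$, because for $|v|\le1$,
$$h^{-1}\{\bar U(\beta_0+hv,m_0)-\bar U(\beta_0,m_0)\}\to-Vv.$$

Replacing $m_0$ by $\hat m$ changes $\bar H$ by $O_p(n^{-1/2}h^{-1})=o_p(1)$. On this ball, the summands of $H_n$ have the envelope $Ch^{-2}I(|Z+\beta_0^TW|\le Ch)$. The maximal inequality gives $\sup|H_n-\bar H|=O_p\{(nh^3)^{-1/2}\}$. Therefore
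$$\sup_{|\beta-\beta_0|\le h}|H_n(\beta,\hat m)+V|\to_p0.$$

We turn to the gradient. Since $U(\beta_0,m_0)=0$, Lemma 2 and (3) give $\sqrt{nh}\,\bar U(\beta_0,m_0)\to0$. By continuity in $z$, $nh\operatorname{var}U_n(\beta_0,m_0)\to\Sigma$. The summands of $\sqrt{nh}\,U_n$ are bounded by $C(nh)^{-1/2}$, so Lindeberg's theorem yields
$$\sqrt{nh}\,U_n(\beta_0,m_0)\to_dN(0,\Sigma).$$

Replacing $m_0$ by $\hat m$ changes the mean by $O_p(n^{-1/2})$. For $|m-m_0|\le n^{-1/4}$, the changes in the summands have an envelope with $PF^2=O(n^{-1/4}h^{-1})$. Hence
$$U_n(\beta_0,\hat m)-U_n(\beta_0,m_0)=o_p\{(nh)^{-1/2}\}.$$

With probability tending to one, the feasible set in (2) contains the ball of radius $n^{-1/3}$ about $\beta_0$ and lies in the ball of radius $h$. The criterion is strongly concave there, so
$$|\tilde\beta-\beta_0|\le C|U_n(\beta_0,\hat m)|=O_p\{(nh)^{-1/2}\}=o_p(n^{-1/3}).$$
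Thus $\tilde\beta$ is interior to the feasible set, and $U_n(\tilde\beta,\hat m)=0$. Expanding this equation gives the normal limit.

The uniform Hessian limit gives $\hat V\to_pV$. The summands of $\hat\Sigma$ have an envelope with $PF^2=O(h^{-1})$, and their means converge to $\Sigma$ uniformly on the shrinking neighborhoods above. Hence $\hat\Sigma\to_p\Sigma$. Finally, expanding $M\{\beta,Q(\beta)\}=0$ gives
$$m_0-Q(\beta)=\frac{\delta^TV\delta}{2f^*}+o(|\delta|^2),$$
which yields the regret limit.

*Part (3).* Now $h^{s^*}=(nh)^{-1/2}=r_n$. For almost every $c$, the concavity argument above gives
$$|\tilde\beta-\beta_0|\le O_p(r_n)+C(c)\,|B_h(\beta_0,\theta_0)|.$$
Outside a set of $c$ of arbitrarily small probability, $\theta_0$ lies in a fixed box $\Theta$, and the optimum lies on one of finitely many graphs $\mathsf c$. By Lemma 2,
$$\big|\{\beta:\sup_\Theta|B_h|>\Lambda r_n\}\big|\le C\Lambda^{-2}.$$
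By (9), the corresponding set of $c$ has measure tending to zero as $\Lambda\to\infty$, uniformly in $n$. Since $c$ has a density, $B_h(\beta_0,\theta_0)=O_p(r_n)$. $\square$

### Proof of Theorem 3

We verify the three parts of the static argument that depend on the number of stages.

*Smoothing.* Here $M=4E\{I(\ell_1>0,\ell_2>0)g_m(Y)\}$. Redefine
$$\mathcal R\phi(\xi)=E\,\phi(-\beta_1^TW^{(1)},-\beta_2^TW^{(2)},D).$$
Let $F(z_1,z_2,D)$ be the conditional density of $(Z_1,Z_2)$ times $E\{g_m(Y)\mid z_1,z_2,D\}$. Then $\nabla_{\beta_1}M=\mathcal R\phi$, where
$$\phi=4(2A_1-1)W^{(1)}\int I\{(2A_2-1)(v-z_2)>0\}\,F(z_1,v,D)\,dv.$$
The formula for $\nabla_{\beta_2}M$ is symmetric. After multiplication by $\chi(z_1)\chi(z_2)$, these functions and their derivatives $\partial_\theta^\alpha$ are bounded in $\mathcal C^s$ in each $z_k$.

Lemma 1 applies to convolution in either $z_k$: fix the other stage's parameter and take the conditional expectation given $W^{(k)}$. In Lemma 2, replace $K_t$ by $K_t\otimes K_t$ and $L_t$ by $L_t\otimes K_t+K_t\otimes L_t$. Every resulting term, including after differentiation in $\xi$, has a factor $L$ or $L'$. Convolution in the other variable preserves the Hölder bound. Hence Lemma 2 holds for these $\phi$ and for their products with components of $W^{(1)}$ and $W^{(2)}$.

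*Solving for $c$.* We show that $\partial_c\Gamma$ has rank $l+1$. Suppose that
$$v_0M+v_1^T\nabla_{\beta_1}M+v_2^T\nabla_{\beta_2}M$$
has zero derivative in every direction of $c$. In the direction of a polynomial $\pi$, the derivative of $M$ is $4E\{I(\ell_1>0,\ell_2>0)\varpi\pi\}$. The derivative of $\nabla_{\beta_k}M$ is the corresponding integral of $(2A_k-1)W^{(k)}\varpi\pi$ over the face $\{\ell_k=0,\ \ell_{3-k}>0\}$.

The choice $\pi=\ell_1\ell_2$ vanishes on both faces and gives $v_0=0$. The choice $\pi=(2A_k-1)(v_k^TW^{(k)})\ell_{3-k}$ vanishes on the other face. It leaves a positively weighted integral of $(v_k^TW^{(k)})^2$, so $v_k=0$.

Thus, near each zero of $\Gamma$, some $l+1$ coordinates of $c$ give a nonsingular minor. Apply Steps 2–4 of the proof of Theorem 1 to these coordinates, with the others fixed. Fubini's theorem then shows that, for almost every $c$, each interior optimum lies outside $\mathcal N$ and has positive definite $V$.

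*The limit distribution.* The proof of Theorem 2(1) applies with jumps of size $4/n$. The mean of the smoothed criterion is $M$ convolved with $K_h\otimes K_h$ in the two intercepts. Differentiating its gradient in a stage-$k$ coefficient amounts to multiplying $\phi$ by the corresponding covariate and differentiating in the stage-$k$ intercept. The mean Hessian therefore converges to $-V$ as before.

On the ball of radius $h$ about $\xi_0$, the $j$th derivatives of the summands, $j=1,2$, have the envelope $Ch^{-j}\sum_kI(|\ell_k|\le Ch)$, with $\ell_k$ evaluated at $\xi_0$. All stochastic bounds in the proof of Theorem 2(2) are thus unchanged.

Let $F_2$ be defined as $F$, with $g_{m_0}^2$ in place of $g_m$. The diagonal blocks of $nh\operatorname{var}U_n$ converge to
$$\Sigma_k=16\Big(\int K^2\Big)E\Big\{W^{(k)}W^{(k)T}\int_{\ell_k=0,\ \ell_{3-k}>0}F_2\,dz_{3-k}\Big\}, \tag{11}$$
which are positive definite. The off-diagonal block is $O(h)$, because the joint density is bounded. The normal limit follows. $\square$

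### Proof of Theorem 4

By enlarging $\epsilon_n$, we may assume $\epsilon_nr_n\ge n^{-1/2}$. Choose increasing $n_k$ with $\epsilon_{n_k}\le8^{-k}$, and put $h_k=n_k^{-1/(2s+p)}$.

*Step 1: a random baseline.* Tile the $(z,\tilde w)$ space by the staggered unit cubes
$$[\,j_1+j_2/2,\ j_1+j_2/2+1\,]\times\prod_{i=2}^p[\,j_i,j_i+1\,],\qquad j\in\mathbb Z^p.$$
Let $\varphi_j$ be translates of one smooth function that is positive inside its cube and zero outside. With independent uniform signs $\zeta_{kj}$, put
$$u=\sum_k\delta_k\sum_j\zeta_{kj}\,\varphi_j\{(z,\tilde w)/h_k\},\qquad\delta_k=\kappa\eta\,2^{-k}h_k^s.$$
The inner sum runs over the scaled cubes whose $z$-range lies in $J$. For small $\kappa$, the $k$th layer has $\mathcal C^s$ norm at most $\eta2^{-k}$.

Draw $c$ from a standard normal law, independently of the signs. Let $\mathbb P$ be the joint law of the signs, $c$ and the data. Below, $n=n_k$ and $h=h_k$.

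*Step 2: reduction.* By Theorem 1 and Fubini's theorem, $P'_c$ is almost surely regular on the event $\mathcal E=\{c\in\mathcal I(P')\}$. On this event, the intercept component of $U$ satisfies
$$|U_1(\beta,m)|\le\Lambda(|\beta-\beta_0|+|m-m_0|)$$
for a finite random $\Lambda$ that does not depend on $n$. Also $\hat m-m_0=O_p(n^{-1/2})$. We will prove that
$$\mathbb P\{|U_1(T_n,\hat m)|\le4^{-k}r_n\}\to0. \tag{12}$$
This implies $\mathbb P(\mathcal E,\ |T_n-\beta_0|\le\epsilon_nr_n)\to0$. Along a subsequence, the conditional probability given $(u,c)$ then tends to zero almost surely. Fubini's theorem provides one $u$ for which this holds for almost every $c\in\mathcal I(P')$.

In proving (12), tightness allows us to restrict $(\hat m,c)$ to a compact subset of $\mathcal Y\times\mathbb R^{l+1}$.

*Step 3: many signs affect the gradient.* Condition on the data, $T_n$, $c$, and all layers except the $k$th. The likelihood factors over cubes, so the signs $\zeta_{kj}$ remain independent. Since the bumps have disjoint interiors,
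$$U_1(T_n,\hat m)=\alpha_0+\sum_j\zeta_{kj}\alpha_j,\qquad\alpha_j\ge\kappa\delta_k\,e_j(T_n),$$
where the coefficients are conditionally fixed and $e_j(\beta)=E\varphi_j\{(-\beta^TW,\tilde W)/h\}$.

Each $e_j$ is at most $Ch^{p-1}$, and at most $Ch^{1-p}$ of them are nonzero. Moreover, $\sum_je_j\ge\kappa$ uniformly in $\beta$. To see this, average the periodic function $\sum_j\varphi_j$ along a hyperplane over $\tilde w\in[0,2]^{p-1}$. The staggering makes this average positive. It is continuous in the slope and periodic and continuous in the intercept, so it is bounded below for bounded slopes. Now use the lower bound on the density of $\tilde W$.

Consequently, at least $\kappa h^{1-p}$ of the coefficients $\alpha_j$ exceed $\kappa\delta_kh^{p-1}$.

*Step 4: most of these signs remain uncertain.* Let $L_j$ be the posterior log odds of $\zeta_{kj}$. Shifting $\operatorname{logit}S_1$ by $t$ changes $\log f_1$ by at most $|t|$. Each observation therefore contributes to $L_j$ a term of size $O(\delta_k)$. Its mean is plus or minus a Kullback–Leibler divergence, and so is $O(\delta_k^2)$.

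With probability tending to one, every cube contains at most $Cnh^p$ subjects. Given the signs, $c$, the covariates and the treatments, the $L_j$ are independent. Since $nh^p\delta_k^2\le C4^{-k}$, each exceeds one in absolute value with probability at most $C4^{-k}$.

Cover $\mathbb B$ by $O(h^{-l})$ balls of radius $h$. The decision boundaries indexed by one ball meet $O(h^{1-p})$ cubes. Hoeffding's inequality and a union bound show that, uniformly over $\beta$, only $o_p(h^{1-p})$ cubes with $e_j(\beta)>0$ have $|L_j|>1$.

*Step 5: anti-concentration.* We use the following case of the Kolmogorov–Rogozin inequality (Rogozin, 1961). Suppose that a sum of independent variables contains $n'$ two-point variables, each with gap at least $a$ and both probabilities at least $1/(1+e)$. Then the sum falls in any interval of length $b$ with probability at most $C(1+b/a)/\sqrt{n'}$.

By Steps 3 and 4, we may take $n'=\kappa h^{1-p}$ and $a=\kappa\delta_kh^{p-1}$. Since $\delta_kh^{(p-1)/2}=\kappa\eta2^{-k}r_n$, the conditional probability in (12) is at most $C(h^{(p-1)/2}+2^{-k})$. This tends to zero. $\square$

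### Proof of Theorem 5

*Step 1: the population.* Let $\mathbb B=[-1,1]^p$. Let $\tilde W$ have a $C^\infty$ density supported in $[-1,1]^{p-1}$, and let $Z$ be independent and uniform on $J=[-p-1,p+1]$. With $S(y)=1/(1+e^y)$, set
$$S_1=S,\qquad S_0(y\mid x)=S(y)-u(x)\chi_0(y).$$
Let $c^\circ=(1,0,\dots,0)$, and let $m^\circ$ be the optimal quantile for $u=0$ and $c=c^\circ$. The function $\chi_0$ is smooth, compactly supported, and equal to one near $m^\circ$. Conditions (C1)–(C3) hold when $\|u\|_{\mathcal C^s}$ is small.

For small $u$ and $c$ near $c^\circ$, the optimal quantile is near $m^\circ$. The optimal regimes therefore maximize $H+G$, where
$$H(\beta)=E[d_\beta\{S_1^c(m_0\mid X)-S(m_0)\}],\qquad G(\beta)=E(d_\beta u).$$
The difference $S_1^{c^\circ}-S$ vanishes at $z=0$ and has a positive derivative in $z$. Hence
$$|\nabla^2H|\le C,\qquad H(\beta)\le H(0)-\kappa|\beta|^2+C|c-c^\circ|. \tag{13}$$

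*Step 2: one peak.* Fix $s<s_1<1/p$ and an integer $N_1>\max\{p,4/(1-s_1)\}$. Let $\Psi$ be the autocorrelation of the $N_1$th derivative of a nonzero smooth compactly supported function. Then $\Psi$ is even and compactly supported, and $\Psi(0)-\Psi(t)\ge\kappa\min(t^2,1)$. The function $\Phi(\beta)=E\Psi(\beta^TW)$ is smooth and satisfies
$$\Phi(0)-\Phi(\beta)\ge\kappa\min(|\beta|^2,1),\qquad|\Phi(\beta)|+|\nabla^2\Phi(\beta)|\le C(1+|\beta|)^{-N_1}. \tag{14}$$
For the decay, write $\beta=(t,b)$ and integrate by parts $N_1$ times in $\tilde w$ along $b$. Then note that $\Phi$ vanishes when $|t|>C(1+|b|)$.

*Step 3: a tree of peaks.* We will choose a small $\epsilon$ and a large $C_1$, then a small $\rho$, and finally a small $h_0$. Put
$$\gamma=\rho^{(1-s_1)/2},\quad h_k=h_0\rho^k,\quad a_k=h_0^2\rho^{k(1+s_1)},\quad R_k=C_1\gamma h_k,\quad\delta=\epsilon\rho^{s_1}/C_1.$$
Fix an integer $C_0>p/(1-s_1p)$. For small $\rho$, there is a finite set $\mathcal X$ in the ball of radius two with three properties:

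- every point of the unit ball is within $\delta$ of $\mathcal X$;
- the points of $\mathcal X$ are $\kappa\delta$-separated;
- every slab of half-width $4\rho$ contains at most $C_0$ of them.

To construct it, take a grid with spacing a small multiple of $\delta$. Move each point independently and uniformly within a ball whose radius is a quarter of the spacing. A fixed slab of half-width $8\rho$ contains on average $\mu\le C\rho\delta^{-p}$ points, so it contains at least $C_0$ points with probability at most $\mu^{C_0}$. Within the ball, every slab of half-width $4\rho$ is contained in one of $O(\rho^{-p})$ such slabs. Since $\rho^{-p}\mu^{C_0}\to0$, a suitable set exists.

The center of level zero is the origin, and a center $v$ of level $k$ has children $v+R_k\mathcal X$. All descendants of $v$ lie within $3R_k$ of it. Centers of level $k$ are separated by at least $\kappa\delta R_{k-1}=\kappa\epsilon h_k/\gamma$. Define $u=\sum_{k\ge1}u_k$, where
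$$u_k(x)=-|J|\,\frac{a_k}{h_k}\sum_{v\text{ of level }k}\Psi'\Big(\frac{z+v^Tw}{h_k}\Big).$$

Suppose a center of level $k$ lies in a slab of half-width $R_k$. Its ancestor of level $i$ then lies in the concentric slab of half-width $4R_i$. By the third property of $\mathcal X$, the original slab contains at most $C_0^k$ centers of level $k$.

At any $x$, therefore, at most $C_\rho C_0^k$ terms of $u_k$ are nonzero. Bounding $u_k$ and its first derivatives gives
$$\|u_k\|_{\mathcal C^s}\le C_\rho\,h_0^{1-s}\,(C_0\rho^{s_1-s})^k.$$
This is summable for small $\rho$, and the sum is as small as required for small $h_0$.

Integrating in $z$ gives $G=\sum_kG_k$, with $G_k(\beta)=a_k\sum_v\Phi\{(\beta-v)/h_k\}$. By (14) and separation, the centers other than the nearest contribute at most $Ca_k(\gamma/\epsilon)^{N_1}\le a_k\rho^2$. Similarly,
$$|G_k|\le Ca_k,\qquad|\nabla^2G_k|\le Ca_k/h_k^2.$$
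These constants do not depend on $\epsilon$, $C_1$, $\rho$ or $h_0$, provided $\rho$ is small enough.

*Step 4: the optimum follows the tree.* Let $|c-c^\circ|<a_1$, and let $\beta_0$ be any maximizer. We show by induction that $\beta_0$ is within $R_k$ of a center of level $k$. For $k=0$, (13) gives $|\beta_0|\le C\sqrt{a_1}\le R_0$.

Assume the claim at level $k$. The function $H_k=H+G_1+\dots+G_k$ is maximized by $\beta_0$ up to an error $Ca_{k+1}$, and $|\nabla^2H_k|\le Ca_k/h_k^2$. Put
$$\lambda=h_k(a_{k+1}/a_k)^{1/2}=h_{k+1}/\gamma.$$
A step of length $\lambda$ along the gradient shows that $|\nabla H_k(\beta_0)|\le Ca_{k+1}/\lambda$. Therefore
$$|H_k(\beta)-H_k(\beta_0)|\le Ca_{k+1}|\beta-\beta_0|/\lambda\qquad\text{for }|\beta-\beta_0|\le\lambda.$$

Let $v$ be the center of level $k+1$ nearest to $\beta_0$, and put $x=|v-\beta_0|/h_{k+1}$. The first property of $\mathcal X$ gives $|v-\beta_0|\le\delta R_k=\epsilon\lambda$, that is, $\gamma x\le\epsilon$. Compare $H+G$ at $\beta_0$ and at $v$, and divide by $a_{k+1}$. By (14),
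$$\kappa\min(x^2,1)\le C\gamma x+C\rho^{1+s_1}.$$
For small $\epsilon$ and $\rho$, the right side is less than $\kappa$, so $x<1$. Since $\rho^{1+s_1}\le\gamma^2$, the inequality then gives $x\le C_1\gamma$ for a fixed large $C_1$. This completes the induction.

*Step 5: conclusion.* The closed balls of radius $R_k$ about the centers of level $k$ have total volume at most a constant times $(C\rho^p\delta^{-p})^k$. This tends to zero. The points lying in such a ball at every level thus form a compact null set $\mathcal K$. It contains every optimum for $c$ in the ball $\mathcal O=\{|c-c^\circ|<a_1\}$.

If $P_c$ is regular for such a $c$, Step 2 of the proof of Theorem 1 gives $c=\mathsf c(\beta_0,m_0)$. Here $\mathsf c$ is differentiable at $(\beta_0,m_0)$, which belongs to the null set $\mathcal K\times\mathcal Y$. By (10), these $c$ form a null set. $\square$
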